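# Memory Limits of Fixed-Confidence Best-Arm Identification for Causal Mediation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Track-and-Stop finds the arm with the largest expected natural direct potential outcome (NDPO) with asymptotically optimal sample complexity, but it stores counts for each of the $M$ mediator levels. We determine how far this storage can be reduced. We first prove that every algorithm with $S$ bits of memory exceeds the optimal leading constant, on some model, by a factor of at least $1+e^{-O(1+S/M)}$. For $S\le M$ the factor is $\Omega(M/S)$. Both bounds allow adaptive sampling and stopping, any number of arms, and arbitrarily small gaps. We then give two algorithms that match these bounds. At high confidence, for a fixed number of arms and a fixed minimum gap, coming within a factor $1+\eta$ of the optimal sample complexity takes $\Theta(M\log(1+1/\eta))$ bits for every $\eta>0$, apart from counters of logarithmic length.

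## 1 Introduction

A treatment $X$ can affect an outcome $Y$ directly or through a mediator $Z$ (Pearl, 2001). Shrivastava, Kawakami, Komiyama and Tian (2026) proposed ranking treatments by the expected NDPO $\mathbb E[Y_{x,Z_{x_0}}]$, where $x_0$ is a baseline arm. They showed that best-arm identification (BAI) with error probability $\delta$ needs about $T^\star(P)\log(1/\delta)$ samples, for a characteristic time $T^\star(P)$. Their algorithm TaS-NDPO attains this rate almost surely as $\delta\to0$.

The change of objective has a large effect on storage. For the interventional mean $\mathbb E[Y_x]$, Track-and-Stop keeps two counters per arm (Garivier and Kaufmann, 2016). TaS-NDPO keeps two for every pair of an arm and a mediator level, and the number $M$ of levels grows exponentially when the mediator combines several attributes. This paper asks how much of that table is needed to retain the guarantee.

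We show that a sample complexity of $(1+\eta)T^\star(P)\log(1/\delta)$ costs, up to constants and short counters,

$$M\log(1+1/\eta)\quad\text{bits}.$$

Thus a bounded number of bits per level gives the optimal order but never the optimal constant. Each further bit per level shrinks the excess geometrically. Below one bit per level, samples and memory trade inversely.

The closest earlier lower bounds concern streaming inference for discrete distributions. Diakonikolas et al. (2019) proved that testing uniformity at distance $\Delta$ with $S$ bits takes $\Omega(M/(S\Delta^2))$ samples. Aliakbarpour et al. (2022) studied entropy estimation with little memory, and Lyu and Huang (2026) determined its sample complexity. These results give orders of magnitude at constant error probability. Our $M/S$ bound is of the same type, with the sharp dependence on $\delta$ and on the number of arms. Our other bound concerns the leading constant, and we know of no earlier counterpart. Work on bandits with little memory (Liau et al., 2018; Huang et al., 2026) treats ordinary means, for which no cost in $M$ arises.

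## 2 Notation and Background

**Models.** There are $K\ge2$ arms, including the baseline $x_0$. Pulling arm $x$ returns an independent pair $(Z,Y)\sim P_x$, where $Z$ has $M$ levels and $Y$ is binary. To avoid rounding, we take $M$ divisible by 6. Without mediator–outcome confounding, the expected NDPO equals

$$\theta_P(x)=\sum_z P_x(1|z)P_{x_0}(z)$$

(Shrivastava et al., 2026, Theorem 1). Every $P=(P_x)_x$ arises from an unconfounded structural causal model: take independent noise variables for $Z$ and $Y$.

Let $\mathcal P_\varepsilon$ be the set of models with

$$\varepsilon\le MP_x(z)\le1/\varepsilon,\qquad \varepsilon\le P_x(1|z)\le1-\varepsilon\qquad\text{for all }x,z.$$

This is a version of their interior assumption, scaled to allow large $M$. Fix $\varepsilon\le1/8$ and write $\mathcal P=\mathcal P_\varepsilon$.

Let $x^\star$ be the optimal arm and $\Delta_x=\theta_P(x^\star)-\theta_P(x)$. We measure efficiency on the set $\mathcal R_\Delta$ of models in $\mathcal P_{2\varepsilon}$ with $\Delta_x\ge\Delta$ for all $x\ne x^\star$. Throughout, $\Delta\le10^{-4}$, $\delta\le1/10$ and $\ell=\log(1/\delta)$. The letters $c,C$ denote positive constants that depend only on $\varepsilon$.

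**Characteristic time.** With $\Sigma_K$ the probability simplex,

$$T^\star(P)^{-1}=\max_{w\in\Sigma_K}\ \min_{x\ne x^\star}\ \inf_{Q\in\mathcal P:\ \theta_Q(x)\ge\theta_Q(x^\star)}\ \sum_a w_a\,\mathrm{KL}(P_a\Vert Q_a).$$

Only the arms $x_0,x^\star,x$ contribute to the infimum (Shrivastava et al., 2026, Proposition 1).

**Lemma 1.** *For $P\in\mathcal R_\Delta$, let $H(P)=\sum_{x\ne x^\star}\Delta_x^{-2}$. Then $cH(P)\le T^\star(P)\le CH(P)$.*

The proofs are collected in Appendix A.

## 3 Research Objective

**Definition 1 ($S$-bit algorithm).** An $S$-bit algorithm, $S\ge1$, has at most $2^S$ states. Each state either names an arm to pull or is final. A final state recommends an arm or abstains. After a pull, the next state is drawn from a distribution that depends on the current state and the observation.

The transition rule may depend on all problem parameters, and its computation is free. We write $\tau$ for the number of pulls and $N_x$ for the number of pulls of $x$.

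**Definition 2 ($\eta$-optimality).** An algorithm is *admissible* if both of the following hold:

1. On every $P\in\mathcal P$ with a unique optimum, it recommends a wrong arm with probability at most $\delta$.
2. On every $P\in\mathcal R_\Delta$, it stops almost surely and recommends $x^\star$ with probability at least $1-\delta$.

It is *$\eta$-optimal* if, in addition, $\mathbb E_P[\tau]\le(1+\eta)T^\star(P)\ell$ for all $P\in\mathcal R_\Delta$. Let $S^\star(\eta)$ be the least memory of an $\eta$-optimal algorithm.

Abstention is needed because all models in $\mathcal P$ have the same support. A finite-state algorithm that stops almost surely on one of them therefore has finite expected stopping time on all of them, including those with tied arms.

Our lower bounds use only that the failure probability in condition 2 is at most $\min\{1/10,2/\ell\}$. For $\ell\ge20$ they therefore also cover algorithms that never abstain and whose memory grows. One stops such an algorithm at time $t=\ell\sup_{\mathcal R_\Delta}\mathbb E_P[\tau]$, using a clock of $O(\log t)$ bits.

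## 4 Sample Complexity Lower Bounds

**Theorem 1 (Loss in the leading constant).** *For every admissible $S$-bit algorithm there is a model $P\in\mathcal R_\Delta$, with all gaps in $[\Delta,4\Delta]$, such that*

$$\mathbb E_P[\tau]\ \ge\ T^\star(P)\Big[\big(1+e^{-C(1+S/M)}\big)\,\ell-4-M\Delta^2\Big].$$

**Theorem 2 (Loss in the order).** *For every admissible $S$-bit algorithm there is a model $P\in\mathcal R_\Delta$, with all gaps equal to $\Delta$, such that*

$$\mathbb E_P[\tau]\ \ge\ c\,\frac MS\,T^\star(P)\,\ell .$$

**Technical difficulties.** In uniformity testing, one hypothesis is a single known distribution. Here the true model and its nearest alternative share an unknown mediator law. Samples reveal that law quickly under both hypotheses, while they separate the hypotheses only at rate $\Delta^2$. Theorem 1 also requires an exact bound on $T^\star(P)$, although the inner problem defining it is not convex.

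**Idea of Theorem 1.** The log-likelihood ratio against the nearest alternative is a weighted sum of outcome counts, with weights that depend on the mediator law. Over a long enough block of samples, $S/M$ bits per level leave both the weights and the counts uncertain. A fixed fraction of the block's evidence is then lost. We isolate single levels by a conditioning device from interactive source coding (Kaspi, 1985). Hadar et al. (2019) use related arguments for estimating correlations under communication constraints.

**Idea of Theorem 2.** We move continuously from the true model to the alternative and bound the derivative of the acceptance probability, as in analyses of the coin problem (Agrawal, 2020). The main step splits the score of a block into two parts. One comes from samples whose hidden parameter affects no other sample in the block. The other is a martingale whose increments the memory can barely predict.

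## 5 Algorithms with Limited Memory

### 5.1 Batched likelihood ratios

The first algorithm treats $\eta\le1$. It searches for an allocation and then verifies it, as in Karnin (2016), multiplying evidence across batches as in Grünwald et al. (2024). It holds at most three count tables at a time.

For a large constant $C_1$, put

$$\zeta=\frac1{\lceil C_1K/(\eta\Delta^2)\rceil},\qquad g=\frac K\zeta,\qquad n=Mg^5,\qquad \beta=\Big\lceil3\log\binom{n+2M}{2M}\Big\rceil.$$

A *design* is a pair $(a,w)$ of a candidate arm and a vector $w\in\Sigma_K$ whose entries are positive multiples of $1/g$. There are $N\le Kg^K$ designs.

A *batch* pulls each arm $b$ exactly $nw_b$ times, giving an empirical law $\hat P_b$. It starts with $x_0$ and $a$ and keeps their tables. For each $x\ne a$ in turn, it computes

$$Z_x=\inf_{Q\in\mathcal P:\ \theta_Q(x)\ge\theta_Q(a)}\ \sum_{b\in\{x_0,a,x\}}nw_b\,\mathrm{KL}(\hat P_b\Vert Q_b),$$

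reusing a third table. The batch's *score* is $\lfloor\min_xZ_x\rfloor-\beta$.

**Algorithm 1.** Set $\Gamma_a=0$ for all $a$. Repeat the following epoch up to $\lceil16\ell\rceil$ times, and then abstain.

1. Run one batch of every design, and keep the design $(a,w)$ with the highest score.
2. Run $N/\zeta$ fresh batches of that design, adding their scores to $\Gamma_a$.
3. If $\Gamma_a\ge\log(2K/\delta)$, stop and recommend $a$.

### 5.2 Matching through a queue

The second algorithm treats large $\eta$. Like the collision tester of Diakonikolas et al. (2019), it stores a few samples and waits for matches. Fix an integer $1\le s\le M$, and split the mediator levels into $\lceil M/s\rceil$ windows of at most $s$ levels.

The routine $\mathrm{Match}(x,n)$ processes the windows in turn. For each window it keeps a count $c_z$ of pending requests at each level, and repeats the following until it has made $n$ request pulls and no request is pending:

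- *Request pull.* If fewer than $n$ request pulls have been made and $\sum_zc_z<s$, pull $x_0$. If $Z$ is in the window, increase $c_Z$ by one.
- *Service pull.* Otherwise pull $x$. If $Z$ is in the window and $c_Z>0$, decrease $c_Z$ by one and add $Y$ to a running total.

The routine returns the total over all windows, divided by $n$.

**Algorithm 2.** Run successive elimination (Even-Dar et al., 2006) for rounds $r=1,\dots,\lceil\log_2(4/\Delta)\rceil$. In round $r$, estimate each remaining arm by $\mathrm{Match}(x,\lceil6\cdot4^r\ell\rceil)$. Remove every arm whose estimate is at least $2^{1-r}$ below the largest. Recommend an arm as soon as it is the only one left, and abstain if several survive the last round.

## 6 Theoretical Guarantees

In this section we assume that, for a large constant $C_0$,

$$\ell\ \ge\ \Big(\frac{KM}{\Delta\min\{\eta,1\}}\Big)^{C_0K}.\tag{1}$$

**Theorem 3.** *For $\eta\le1$, Algorithm 1 is $\eta$-optimal and uses at most $CM\log\frac K{\eta\Delta}+CK\log\ell$ bits.*

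**Theorem 4.** *Algorithm 2 is admissible and uses at most $2s+CK\log\ell$ bits. On $\mathcal R_\Delta$ it satisfies $\mathbb E_P[\tau]\le C(M/s)T^\star(P)\ell$.*

Combining the four theorems gives the main result.

**Theorem 5 (Memory complexity).** *For every $\eta>0$,*

$$cM\log(1+1/\eta)\ \le\ S^\star(\eta)\ \le\ C'M\log(1+1/\eta)+CK\log\ell .$$

*Here $C'=C$ if $\eta\le\Delta/K$ or $\eta\ge C$, and $C'=C\log(K/\Delta)$ otherwise.*

The term $K\log\ell=K\log\log(1/\delta)$ pays for ordinary counters. For fixed $K,\Delta,\eta$, it is negligible from the polynomial threshold (1) up to $\ell=e^{o(M)}$.

## 7 Conclusion

The tables of TaS-NDPO can be replaced by three tables of low precision. No algorithm keeps a near-optimal sample complexity with less than order $\log(1+1/\eta)$ bits per mediator level.

The factor $\log(K/\Delta)$ for intermediate $\eta$ remains open, as does the exact exponent in Theorem 1. The threshold (1), which the two sample complexity lower bounds do not need, is exponential in $K$. Algorithm 1 also assumes an exact solver for the inner problem, as does the analysis of TaS-NDPO.

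## A Proofs

Conditional divergences are averaged over the conditioning variables under the first measure. We use Pinsker's inequality, the chain rule, and the following standard facts.

- **(F1)** $\mathbb E_\mu f\le\mathrm{KL}(\mu\Vert\nu)+\log\mathbb E_\nu e^f$.
- **(F2)** If an event has probability $p$ under $\mu$ and at most $p_0$ under $\nu$, then $\mathrm{KL}(\mu\Vert\nu)\ge p\log(1/p_0)-\log2$.
- **(F3)** If $\mathbb E_\nu e^{\langle t,V\rangle}\le e^{v\|t\|^2/2}$ for all $t$, then $\|\mathbb E_\mu V\|^2\le2v\,\mathrm{KL}(\mu\Vert\nu)$. This follows from (F1); compare Impagliazzo et al. (2014).
- **(F4)** A sample of size $n$ from $Q_x$ has at most $\binom{n+2M}{2M}\le(e(1+n/M))^{2M}$ possible empirical laws. Each such law $R$ has probability at most $e^{-n\mathrm{KL}(R\Vert Q_x)}$ (Cover and Thomas, 2006, Chapter 11).

In Sections A.2 and A.3 the outcome is coded as $y=2Y-1\in\{\pm1\}$.

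### A.1 Proof of Lemma 1

Write $k_a=\mathrm{KL}(P_a\Vert Q_a)$. Since $P_{x_0}(z)\le\varepsilon^{-2}P_a(z)$, Pinsker and Cauchy–Schwarz give

$$|\theta_Q(a)-\theta_P(a)|\le\sqrt{k_{x_0}/2}+\varepsilon^{-1}\sqrt{k_a/2}.$$

So $\theta_Q(x)\ge\theta_Q(x^\star)$ forces $\max\{k_{x_0},k_{x^\star},k_x\}\ge c\Delta_x^2$. Give weight $1/3$ to each of $x_0$ and $x^\star$, and add weight $\Delta_x^{-2}/(3H)$ to each $x\ne x^\star$. This proves the upper bound.

For the lower bound, replace $P_x(1|z)$ by $(1-t)P_x(1|z)+t(1-\varepsilon)$, where

$$t=\frac{\Delta_x}{1-\varepsilon-\theta_P(x)}\le\min\{1,\Delta_x/\varepsilon\}.$$

This alternative lies in $\mathcal P$ and costs at most $Cw_x\Delta_x^2$. Finally, $\min_{x\ne x^\star}w_x\Delta_x^2\le1/H$. ∎

### A.2 Proof of Theorem 1

Let $C_2\ge1$ be an absolute constant such that a binomial law with $n$ trials and success probability in $[1/4,3/4]$ has no atom above $C_2/\sqrt{n+1}$. Put

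$$\rho=2\Delta,\quad m=M/3,\quad B=1+S/m,\quad k=\lceil C_2^2e^{8B}\rceil,\quad G=\lceil e^{4B}(e(1+k))^{24}\rceil.$$

Both $k$ and $G$ are at most $e^{C(1+S/M)}$. Let $d(\mu)\le\mu^2$ be the divergence of a sign with mean $\mu$ from a fair sign.

**Step 1: the hard models.** The function $\phi(s)=(1+s)\,d(\rho/(1+s))$ is convex, being a perspective of $d$. Define $D$ by $3D=\phi(1/4)+2\phi(-1/8)$.

For each $s\in[0,1/4]$, choose $t\in[0,1/4+s/2]$ so that $\phi$ sums to $3D$ over the triple

$$(s,\ -s/2+t,\ -s/2-t).$$

Such a $t$ exists by continuity, because convexity makes the sum at most $3D$ at the left endpoint and at least $3D$ at the right one. The entries of the triple lie in $[-1/2,1/4]$ and add to zero.

Group the mediator levels into $m$ triples. Each arm $x\ne x_0$ receives an independent uniform *key* $\sigma^x\in\{\frac1{4G},\frac2{4G},\dots,\frac14\}^m$. Assign to group $i$ the triple with first entry $\sigma^x_i$, and let $s_z$ be the entry at level $z$. Set

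$$P_x(z)=\frac{1+s_z}M,\qquad \mathbb E_{P_x}[y\mid z]=-\frac\rho{1+s_z}.$$

For every key, replacing the outcomes of $x$ by fair signs costs exactly $D$ per pull. Also $D\le d(2\rho)\le4\rho^2$.

The baseline has the uniform mediator law $q$ and a constant outcome mean $\rho_0>0$, defined by $d(\rho_0)=D_0:=D/(K-1)$. Thus $\rho_0\le2\rho$. The baseline is optimal, all gaps lie in $[\rho/2,2\rho]$, and $P\in\mathcal R_\Delta$.

**Step 2: the characteristic time.** We claim that

$$T^\star(P)\le1/D_0.\tag{2}$$

Since $-\log(1+t)\ge-t+t^2/4$ on $(-1,1]$, the divergence of a sign with mean $\mu$ from one with mean $\nu$ is at least $d(\mu)-\mu\nu+\nu^2/4$.

Let $Q$ satisfy $\theta_Q(x)\ge\theta_Q(x_0)$. Write $q'$ for its baseline mediator law and $\nu_0,\nu_x$ for its conditional outcome means. Then $f=\nu_0-\nu_x$ satisfies $\langle q',f\rangle\le0$. Using $P_x(z)\ge q(z)/2$ and $\rho_0\le2\rho$, we obtain

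$$\frac{\mathrm{KL}(P_{x_0}\Vert Q_{x_0})}{\rho_0}+\frac{\mathrm{KL}(P_x\Vert Q_x)}\rho\ \ge\ \frac{D_0}{\rho_0}+\frac D\rho+\frac{\mathrm{KL}(q\Vert q')}{2\rho}-\langle q,f\rangle+\frac{\langle q,f^2\rangle}{16\rho}.$$

Applying (F1) to $\log(1+2\rho f)$ gives $\mathrm{KL}(q\Vert q')\ge2\rho\langle q,f\rangle-4\rho^2\langle q,f^2\rangle$. Hence the last three terms have a nonnegative sum. The first two equal $D_0(1/\rho_0+(K-1)/\rho)$. Weights proportional to $1/\rho_0$ on the baseline and $1/\rho$ on every other arm now prove (2).

**Step 3: an arm is rarely abandoned early.** Fix $x\ne x_0$ and the other arms' keys, and write $\sigma=\sigma^x$. Put

$$b=kM,\qquad J=\Big\lfloor\frac{\ell}{52\rho^2b}\Big\rfloor,\qquad n=Jb.$$

Raising every conditional mean of arm $x$ by $5\rho$ makes $x$ uniquely optimal. The $\chi^2$-divergence of $P_x$ from this new law is at most $26\rho^2$. Cauchy–Schwarz on the first $n$ samples of $x$ gives

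$$\mathbb P_P(N_x\le n,\ x_0\text{ is recommended})\le\big(\delta e^{26\rho^2n}\big)^{1/2}\le\delta^{1/4}.$$

Therefore $\mathbb P_P(N_x\le n)\le\delta^{1/4}+2/\ell$. Since $Dn\le\ell/13$,

$$D\,\mathbb E_P\max\{N_x,n\}\le D\,\mathbb E_PN_x+1.\tag{3}$$

**Step 4: each block discards evidence.** Let $Q$ be $P$ with the outcomes of $x$ and $x_0$ made fair. It is a limit of models in $\mathcal P$ where $x$ is uniquely optimal. By continuity at each finite horizon, $x_0$ is recommended under $Q$ with probability at most $\delta$.

If the algorithm stops before $n$ pulls of $x$, draw the missing samples and ignore them. Let $W_j$ be the state after the $jb$-th sample of $x$, and call the part of the run between $W_{j-1}$ and $W_j$ *block* $j$.

Give each block a fresh tape containing the algorithm's coins and infinitely many samples from each other arm. Under $Q$, unread entries keep their $P$-law, so they add no divergence.

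Within block $j$, let $Y_i$ list the outcomes of $x$ at the first level of group $i$, and put $\mathbf Y=(Y_1,\dots,Y_m)$. Let $\mathcal H$ consist of the tape, the $b$ mediator values of $x$, and its remaining outcomes. Then $W_j$ is a function of $(W_{j-1},\mathcal H,\mathbf Y)$. Put $\Pi=(W_{j-1},\mathcal H,W_j)$.

Under $Q$, the conditional probability of $\mathbf Y$ given $\Pi$ is proportional to the product of two factors. One is the indicator that $\mathbf Y$ leads to $W_j$. The other is the likelihood ratio $dQ/dP$ of the baseline samples read. Neither depends on $\sigma$. Averaged over $\sigma$, the divergence between $P$ and $Q$ of $\mathbf Y$ given $\Pi$ is therefore at least

$$I_j:=I_P(\mathbf Y;\sigma\mid\Pi).$$

By the chain rule, the averaged divergence of the block given $W_{j-1}$ exceeds that of $W_j$ given $W_{j-1}$ by at least $I_j$.

The whole run has divergence $D_0\mathbb E_PN_{x_0}+D\,\mathbb E_P\max\{N_x,n\}$. The states $W_0,\dots,W_J$ and the run after block $J$ determine the recommendation. By (F2), they carry divergence at least $(1-2/\ell)\ell-\log2\ge\ell-3$. Let $\bar{\mathbb E}$ include the average over all keys, and average $I_j$ over the other keys too. With (3), we get

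$$D_0\,\bar{\mathbb E}N_{x_0}+D\,\bar{\mathbb E}N_x\ \ge\ \ell-4+\sum_{j\le J}I_j.\tag{4}$$

**Step 5: reduction to one level.** From now on we work under $P$ with $\sigma$ uniform. Let $U_i$ count the positive outcomes in $Y_i$, and put $V_i=(\Pi,Y_{<i},\sigma_{>i})$. The chain rule gives

$$I_j\ge\sum_iI(U_i;\sigma_i\mid V_i).$$

Given $\Pi$, the mass function of $(\sigma,\mathbf Y)$ has the form

$$F_1(\sigma)F_2(\mathbf Y)\prod_ie^{h(\sigma_i)U_i},\qquad h(s)=\log\frac{1+s-\rho}{1+s+\rho}.$$

Fix $Y_{<i}$ and $\sigma_{>i}$, and sum over $\sigma_{<i}$ and $Y_{>i}$. The two sums separate. So the law $\mu$ of $(\sigma_i,U_i)$ given $V_i$ has the form $\mu(s,u)=F_3(s)F_4(u)e^{h(s)u}$. Since $h'\ge\rho$ on $[0,1/4]$, consecutive grid values of $h$ differ by at least $\gamma=\rho/(4G)$.

Call two points $(s,u),(s',u')$ *concordant* if $(s-s')(u-u')>0$, and *discordant* if this product is negative. Swapping $u$ and $u'$ shows that, under $\mu^{\otimes2}$, concordance is at least $e^\gamma$ times as likely as discordance.

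Let $\nu$ be the product of the marginals of $\mu$, and let $A_i,A_i'$ be the largest atoms of the marginals of $\sigma_i$ and $U_i$. Under $\nu^{\otimes2}$, concordance and discordance have the same probability

$$p_i\ge\tfrac12(1-A_i-A_i').$$

If $t$ is the total variation distance between $\mu^{\otimes2}$ and $\nu^{\otimes2}$, then $p_i+t\ge e^\gamma(p_i-t)$. Pinsker's inequality gives

$$\mathrm{KL}(\mu\Vert\nu)\ge t^2\ge p_i^2\tanh^2(\gamma/2).\tag{5}$$

**Step 6: neither variable can be guessed.** The numbers $\mathbb EA_i$ and $\mathbb EA_i'$ are the best probabilities of guessing $\sigma_i$ and $U_i$ from $V_i$.

The coordinates of $\sigma$ are independent, and the block's count table is a sufficient statistic for its samples. By (F4),

$$\sum_iI(\sigma_i;V_i)\le I(\sigma;W_{j-1},\mathcal H,\mathbf Y)\le S+6m\log(e(1+k)).$$

A guess independent of $\sigma_i$ succeeds with probability $1/G$. By (F2) and the choice of $G$, we have $\frac1m\sum_i\mathbb EA_i\le1/4$.

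Next let $\mathcal G_i=(\sigma,W_{j-1},\mathcal H,Y_{<i})$, so that $V_i$ is a function of $(\mathcal G_i,W_j)$. Given $\mathcal G_i$, the count $U_i$ is binomial. Its number of trials $n_i$ has law $\mathrm{Bin}(kM,(1+\sigma_i)/M)$ given $\sigma$, so $\mathbb E[1/(n_i+1)]\le1/k$.

If $W_j$ were conditionally independent of $U_i$ given $\mathcal G_i$, a guess would therefore succeed with probability at most $C_2/\sqrt k$. Moreover $\sum_iI(U_i;W_j\mid\mathcal G_i)\le S$. By (F2) and the choice of $k$, we have $\frac1m\sum_i\mathbb EA_i'\le1/4$.

**Step 7: conclusion.** Step 6 gives $\frac1m\sum_i\mathbb Ep_i\ge1/4$. By (5), Jensen's inequality and $\tanh(\gamma/2)\ge\gamma/4$,

$$I_j\ge\frac{m\rho^2}{4096\,G^2},\qquad\text{so}\qquad\sum_{j\le J}I_j\ge\frac{c\,\ell}{kG^2}-M\Delta^2.$$

Divide (4) by $D$ and sum over the $K-1$ arms $x\ne x_0$. The left side becomes $\bar{\mathbb E}\tau$, so

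$$\bar{\mathbb E}\tau\ge\frac1{D_0}\Big[\Big(1+\frac c{kG^2}\Big)\ell-4-M\Delta^2\Big].$$

Some choice of keys attains at least the average, and (2) completes the proof. ∎

### A.3 Proof of Theorem 2

**Step 1: the hard models.** Now let $m=M/2$, and write the levels as $(i,u)\in[m]\times\{\pm1\}$. For a key $\sigma\in\{\pm1\}^m$ and $|\rho|\le\rho_1:=3\Delta$, define

$$p_{\rho,\sigma}(i,u,y)=\frac{1+\sigma_iu\,(1/2-\rho y)}{4m}.$$

The baseline has uniform mediators and fair outcomes. Under $p_{\rho,\sigma}$, the conditional mean of $y$ is $-2\rho/3$ when $u=\sigma_i$ and $2\rho$ otherwise. An arm with this law therefore has $\theta=1/2+\rho/3$.

Give each arm $x\ne x_0$ the law $p_{-\rho_1,\sigma^x}$, with independent uniform keys. Then $P\in\mathcal R_\Delta$ and all gaps equal $\Delta$.

Fix $x$ and the other keys. Let $\bar n$ be the average of $\mathbb E_PN_x$ over $\sigma=\sigma^x$. By Lemma 1 and summation over $x$, it suffices to prove $\bar n\ge cM\ell/(S\Delta^2)$.

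**Step 2: reduction to a streaming test.** Put $n=\lfloor6\bar n\rfloor$. Feed the algorithm $n$ samples of arm $x$, simulating the other arms internally. For $t\ge1$, let $W_t$ be its state when it next requests $x$ after sample $t$, or its final state if it has stopped. Let $W_0$ be constant. *Accept* if $W_n$ recommends $x_0$.

Write $\alpha_\sigma(\rho)$ for the acceptance probability under $p_{\rho,\sigma}$. Two applications of Markov's inequality give $\alpha_\sigma(-\rho_1)\ge1/2$ on a set $\mathcal S$ containing at least half the keys. Correctness gives $\alpha_\sigma(\rho_1)\le\delta$ for every key. Hence $n\ge1$, and $0<\alpha_\sigma(\rho)<1$ because all the laws have the same support.

Define a function $L(\rho)$ and a measure $R=R_\rho$ as follows:

- If $n>m$, let $L$ be the average of $-\log\alpha_\sigma(\rho)$ over $\mathcal S$. Under $R$, draw $\sigma$ uniformly from $\mathcal S$, and then condition the run on acceptance.
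- If $n\le m$, let $L=-\log\mathbb E_\sigma\alpha_\sigma(\rho)$ with $\sigma$ uniform. Let $R$ be the joint law of the key and the run, conditioned on acceptance.

In both cases $L(-\rho_1)\le\log4$ and $L(\rho_1)\ge\ell$.

Since $p_{\rho,\sigma}\ge1/(16m)$, we can attach to each sample a hidden flag $f\in\{0,1\}$ with $\mathbb P(f=1,i,u,y)=1/(16m)$. A flagged sample is thus uniform. Put $s_t=f_t\sigma_{i_t}u_ty_t$. Differentiating the product law gives

$$L'(\rho)=4\,\mathbb E_R\sum_{t\le n}s_t.\tag{6}$$

Let $\xi_t$ consist of sample $t$, its flag, and the internal randomness of step $t$. Let $\mathbb P_\sigma$ be the unconditioned law of these inputs.

The density of $R$ depends only on $(\sigma,W_n)$. So under $R$, the inputs $\xi_{\le t}$ and $\xi_{>t}$ are independent given $(\sigma,W_t)$. Let $L_t$ be the divergence of $R$ from $\mathbb P_\sigma$ for $\xi_t$ given $(\sigma,W_{t-1})$. The chain rule gives $\sum_tL_t\le L$.

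**Step 3: splitting the score.** Cut time into $\lceil n/m\rceil$ blocks of length at most $m$. Fix a block, number its steps $1,\dots,b$, and let $W_0$ now denote its initial state. Let $\Lambda$ be the sum of its $L_j$. This is the divergence of its inputs given $(\sigma,W_0)$.

Let $e_j(i)$ indicate that index $i$ is absent from the first $j$ samples of the block. Let $v_j(i)=s_t$ if $i$ occurs exactly once among them, at time $t$, and let $v_j(i)=0$ otherwise. Put $T_j=\sum_iv_j(i)$ and $\pi=1-1/m$. Then

$$T_j=T_{j-1}-v_{j-1}(i_j)+s_je_{j-1}(i_j).$$

Telescoping $\pi^{1-j}T_j$ yields the identity

$$\sum_{j\le b}s_j=\pi^{1-b}T_b+\sum_{j\le b}\pi^{1-j}g_j,\tag{7}$$

where

$$g_j=s_j\big(\pi^{j-1}-e_{j-1}(i_j)\big)+v_{j-1}(i_j)-T_{j-1}/m .$$

All the factors $\pi^{1-j}$ are at most $e$. Fix $0<\lambda\le1/3$.

**Step 4: the martingale part.** Condition on $(\sigma,W_{j-1})$. Under $R$, the input $\xi_j$ is then independent of the past. We may therefore replace $e_{j-1}$ and $v_{j-1}$ in $g_j$ by their conditional means $\bar e$ and $\bar v$.

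The resulting function of $\xi_j$ is bounded by 3. Under $\mathbb P_\sigma$, the index $i_j$ is uniform and $\mathbb E[s_j\mid i_j]=0$. So the function has mean zero and second moment at most

$$\big(\|\bar e-\pi^{j-1}\mathbf 1\|^2+\|\bar v\|^2\big)/m.$$

Both vectors satisfy the hypothesis of (F3) under $\mathbb P_\sigma$:

- Given the indices and flags, the nonzero entries of $v_{j-1}$ are independent fair signs. This gives $v=1$.
- Empty-bin indicators are negatively associated (Dubhashi and Ranjan, 1998). So when all coefficients have one sign, their joint moment generating function is at most the product of the marginal ones. Split the coefficients by sign, and apply Cauchy–Schwarz and Hoeffding's lemma. This gives $v=1/2$ for $e_{j-1}-\pi^{j-1}\mathbf 1$.

Conditioning on a state adds at most $S$ to a divergence. So the block's earlier inputs have divergence at most $\Lambda+S$ from $\mathbb P_\sigma$, given $(\sigma,W_{j-1})$. By (F3), the second moment above averages to at most $3(\Lambda+S)/m$.

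Now apply (F1), using $e^t\le1+t+t^2$ for $|t|\le1$, and sum over $j$:

$$\sum_{j\le b}|\mathbb E_Rg_j|\le\frac\Lambda\lambda+3\lambda\frac bm(\Lambda+S).\tag{8}$$

**Step 5: indices that occur once.** Let $A$ be the set of indices that occur exactly once in the block, in a flagged sample. For $i\in A$, let $o_i$ be the product $uy$ in that sample. Then $T_b=\sum_{i\in A}\sigma_io_i$. The $\mathbb P_\sigma$-probability of the block's inputs depends on neither $\sigma_A$ nor $o$.

If $n\le m$, there is one block, and acceptance is a function of its inputs. Given those inputs, $\sigma_A$ is uniform under $R$. Hence $\mathbb E_RT_b=0$.

Suppose $n>m$. Let $\mathcal H$ consist of $W_0$ and all inputs of the block except the outcomes of the samples indexed by $A$. Then $W_b$ is a function of $(\mathcal H,o)$. The $R$-probability of the key, the initial state and the inputs factors as

$$F_1(\sigma,W_0)\,\mathbb P_\sigma(\text{inputs})\,F_2(\sigma,W_b).$$

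Thus $o$ and $\sigma$ are independent given $(\mathcal H,W_b)$.

Write $\mathsf D(\cdot\mid\cdot)$ for conditional divergence under $R$ from uniform signs. The chain rule gives

$$I(W_b;\sigma_A\mid\mathcal H)\le\mathsf D(o\mid\mathcal H,\sigma)\le\Lambda,\qquad\mathsf D(o\mid\mathcal H,W_b)\le\Lambda+S.$$

We also have $\mathsf D(\sigma_A\mid\mathcal H)\le\Lambda+2S$. To see this, compare $R$ with the measure under which $W_0$ keeps its $R$-law, $\sigma$ is uniform and independent of it, and the inputs follow $\mathbb P_\sigma$. Under that measure $\sigma_A$ is uniform given $\mathcal H$. The divergence of $R$ from it is at most $\log2+S+\Lambda$.

For $i\in A$, let $\bar\sigma_i$ be the conditional mean of $\sigma_i$ given $\mathcal H$ and the earlier coordinates of $\sigma_A$. Let $\tilde\sigma_i$ be the conditional mean given $W_b$ as well. By the conditional independence above,

$$\mathbb E_RT_b=\mathbb E_R\sum_{i\in A}\mathbb E_R[o_i\mid\mathcal H,\sigma]\,\bar\sigma_i+\mathbb E_R\sum_{i\in A}\mathbb E_R[o_i\mid\mathcal H,W_b]\,(\tilde\sigma_i-\bar\sigma_i).$$

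By (F3), Pinsker and the chain rule, the four vectors on the right have expected squared norms at most $2\Lambda$, $2(\Lambda+2S)$, $2(\Lambda+S)$ and $2\Lambda$, in order of appearance. Cauchy–Schwarz gives

$$|\mathbb E_RT_b|\le4\sqrt{\Lambda(\Lambda+2S)}\le\frac{2\Lambda}\lambda+2\lambda(\Lambda+2S).\tag{9}$$

**Step 6: integration.** Put $V=Sn/m$. Sum (7)–(9) over the blocks, using $5\lambda\le1/\lambda$ and, when $n>m$, $\lceil n/m\rceil\le2n/m$. In both cases, (6) gives

$$|L'|\le44L/\lambda+156\lambda V.$$

The choice $\lambda=\frac13\sqrt{L/(L+V)}$ yields $|(\sqrt L)'|\le92(\sqrt L+\sqrt V)$. Since $\rho_1\le3\cdot10^{-4}$, Grönwall's inequality on $[-\rho_1,\rho_1]$ gives

$$\sqrt\ell\le e^{184\rho_1}\sqrt{\log4}+(e^{184\rho_1}-1)\sqrt V\le1.25+190\rho_1\sqrt V.$$

Finally $1.25\le\frac56\sqrt\ell$, because $\delta\le1/10$. Hence $V\ge\ell/(1140\rho_1)^2$, which is the required bound on $\bar n\ge n/6$. ∎

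### A.4 Proof of Theorem 3

**Step 1: correctness.** Suppose $a$ is suboptimal under $Q\in\mathcal P$, and let $x$ be optimal. Then $Q$ is feasible in the definition of $Z_x$. By (F4), a batch with candidate $a$ satisfies $\mathbb E_Qe^{\text{score}}\le1$.

So $e^{\Gamma_a}$ is a nonnegative supermartingale. Ville's inequality and a union bound show that a wrong arm is recommended with probability at most $\delta/2$.

**Step 2: good epochs.** Let $P\in\mathcal R_\Delta$. Call an epoch *good* if, in each of its batches and for each competitor $x$,

$$\sum_{b\in\{x_0,a,x\}}w_b\mathrm{KL}(\hat P_b\Vert P_b)\le\zeta^2.$$

For large $C_1$, we have $\beta+1\le\zeta^2n/2$ and $\zeta^2n\ge g^3$. By (F4), each condition fails with probability at most $e^{-g^3/2}$. There are at most $g^{K+4}$ conditions, and $K\le g$. So an epoch is good with probability at least $1-\zeta$.

For $Q\in\mathcal P$,

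$$\mathrm{KL}(\hat P_b\Vert Q_b)-\mathrm{KL}(P_b\Vert Q_b)=\mathrm{KL}(\hat P_b\Vert P_b)+\big\langle\hat P_b-P_b,\log(P_b/Q_b)\big\rangle,$$

and the logarithm is bounded by $C$ in absolute value. By Pinsker, every score in a good epoch is within $C\zeta n$ of the value of $\min_xZ_x$ at $\hat P=P$.

That value is zero when $a\ne x^\star$. It is at least $(1-\zeta)n/T^\star$ for some design, because the grid contains a vector $w\ge(1-\zeta)w^\star$ for any optimal allocation $w^\star$. Lemma 1 gives $c\le T^\star\le CK/\Delta^2$. For large $C_1$, a good epoch therefore selects $x^\star$, and each score added to $\Gamma_{x^\star}$ is at least $n(1/T^\star-C\zeta)$.

**Step 3: stopping time.** Epochs are independent and have length $n_e=N(1+1/\zeta)n$. A good epoch raises $\Gamma_{x^\star}$ by at least $n_e(1/T^\star-C\zeta)$, and no epoch lowers it by more than $\zeta n_e$. Wald's identity for the random walk with these two steps gives

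$$\mathbb E_P\tau\le\frac{T^\star\log(2K/\delta)+n_e}{1-C\zeta T^\star}\le(1+\eta)T^\star\ell.$$

The last inequality uses (1) and the choice of $C_1$.

By Hoeffding's inequality, at least half of the $\lceil16\ell\rceil$ epochs are good with probability at least $1-\delta/2$. The gain of a good epoch exceeds the loss of a bad one by at least 1, so the threshold is then reached. This proves admissibility.

**Step 4: memory.** The three tables take $O(M\log g)$ bits. By (1), the accumulators, design indices and loop counters take $O(K\log\ell)$ bits. ∎

### A.5 Proof of Theorem 4

**Step 1: accuracy.** The schedule of $\mathrm{Match}(x,n)$ depends only on mediator values, and every request is served by its own outcome. A window's contribution is therefore binomial, with $n$ trials and success probability $\sum_{z\in\text{window}}P_{x_0}(z)P_x(1|z)$.

The windows are independent, and the total has mean $n\theta_P(x)\le n$. By Bernstein's inequality, an error of at least $t\le1$ has probability at most $2e^{-nt^2/3}$.

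**Step 2: cost.** Within a window, let $\Phi=\sum_zc_z(c_z+1)/2$. A request pull raises $\Phi$ by at most $2s/(\varepsilon M)$ in conditional expectation. A service pull never raises $\Phi$. When $\sum_zc_z=s$, it lowers $\Phi$ by at least $\varepsilon s/M$ in conditional expectation.

Since $\Phi$ starts at zero and is nonnegative, the expected number of service pulls with a full queue is at most $2n/\varepsilon^2$. Emptying the queue after the last request takes at most $sM/\varepsilon$ pulls in expectation. One call thus costs at most $C(nM/s+M^2)$ expected pulls. By (1), this is at most $CnM/s$ for every call made by Algorithm 2.

**Step 3: elimination.** Each estimate in round $r$ errs by $2^{-r}$ or more with probability at most $2\delta^2$. By (1), the probability that any estimate does so is at most $\min\{\delta,\Delta^2/K\}$. If none does, the optimal arm survives, and each other arm $x$ is removed by round $\lceil\log_2(4/\Delta_x)\rceil$. This proves admissibility.

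Whether a call is made depends only on earlier calls. Summing the expected costs gives

$$\mathbb E_P\tau\le C\frac Ms\,\ell\,\Big(H(P)+\frac{\Delta^2}K\cdot\frac K{\Delta^2}\Big)\le C\frac Ms\,T^\star(P)\,\ell,$$

by Lemma 1. The queue has at most $\binom{2s}s\le4^s$ states, and the remaining variables take $O(K\log\ell)$ bits. ∎

### A.6 Proof of Theorem 5

Consider an $\eta$-optimal $S$-bit algorithm. Condition (1) implies $4+M\Delta^2\le\eta\ell$, so Theorem 1 gives $2\eta\ge e^{-C(1+S/M)}$. For $\eta$ below a small constant, this yields $S\ge cM\log(1+1/\eta)$. For all larger $\eta$, Theorem 2 gives $S\ge cM/(1+\eta)$, which has the same order as $M\log(1+1/\eta)$.

For the upper bound, let $C_3$ be the constant in the sample bound of Theorem 4. If $\eta\ge C_3$, use Algorithm 2 with $s=\lceil C_3M/\eta\rceil$. Otherwise use Algorithm 1 with $\min\{\eta,1\}$ in place of $\eta$. Its leading memory term is at most $CM\log(1/\eta)$ when $\eta\le\Delta/K$, and at most $CM\log(K/\Delta)$ in the remaining range. ∎
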